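# Boundary Interpolation on Triangles and Convex Polygons via Neural Network Operators of Arbitrary Mixed Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhat and Khan introduced a Generalized Boolean sum neural network operator that interpolates on the boundary of a triangle. Its error is at most the mixed modulus of continuity, which takes one first difference along each of two sides. For the same activation functions and any positive integers $r_1,r_2,r_3$, we construct a linear operator $\mathcal G_{n,\xi}$ that interpolates every bounded function on the boundary and uses only its values on $O(n)$ lines within the triangle. Its error is at most a constant, depending only on the orders, times the mixed modulus of order $(r_1,r_2,r_3)$ along all three sides, with step proportional to $1/n$. The operator needs no training and is given by a geometrically convergent series. On a convex polygon with two or more prescribed directions, we prove that such an estimate is attainable from finitely many lines if and only if no vertex is exposed by two of the directions. In particular, no fourth direction can be added on a triangle. The resulting rates are optimal on the Hölder classes defined by the modulus.

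**MSC 2020.** 41A05, 41A25, 41A35, 41A63.

## 1 Introduction

A feed-forward neural network with one hidden layer and activation function $\xi$ has the form

$$\mathcal N_n(x)=\sum_{j=1}^n c_j\,\xi(a_j\cdot x+b_j),\qquad x\in\mathbb R^d. \tag{1.1}$$

Cybenko [9] proved by duality that, for continuous sigmoidal $\xi$, these networks are dense in the continuous functions on a cube. Neural network operators, which go back to Cardaliaguet and Euvrard [7], make the approximation constructive by reading the coefficients from the target function. Interpolating operators were given by Costarelli [8] and by Qian and Yu [14]. Wang, Yu and Zhou [16] combined them with Lagrange polynomials.

Boolean sum interpolation on the whole boundary of a triangle was developed by Barnhill, Birkhoff and Gordon [2]. Barnhill and Mansfield [3] proved error bounds for smooth functions, and Blaga and Coman [5] constructed versions of Bernstein type. On rectangles, Boolean sums admit estimates by higher order mixed moduli in the two coordinate directions; see Gonska [11]. Recently, Sukumar and Roy [15], Dong and Zhang [10] and Zhou [19] have used such interpolants to impose exact boundary conditions on networks that solve differential equations.

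The work closest to ours is that of Bhat and Khan [4]. On the triangle

$$\Delta=\{(x,y):x\ge0,\ y\ge0,\ x+y\le a\}$$

they constructed a boundary interpolating neural network operator with error at most $\omega_{mixed}(F,a/n_1,a/n_2)$. The aim of this paper is to obtain boundary interpolation together with the estimate

$$\|F-\mathcal G_{n,\xi}F\|\le C(r_1,r_2,r_3)\,\omega_{r_1,r_2,r_3}(F,a/n) \tag{1.2}$$

for all bounded $F$. The modulus in (1.2) measures the *product* of differences of orders $r_1,r_2,r_3\ge1$ along the three sides. With $n=\max(n_1,n_2)$, it is at most a constant times the modulus in [4]. There are three gains.

1. For every activation function considered in [4], the error on smooth functions is $O(n^{-r_1-r_2-r_3})$. The bound in [4] gives $O(n^{-2})$, and that operator cannot achieve $o(n^{-4})$ on all polynomials.
2. All sums $g_1(x)+g_2(y)+g_3(x+y)$ of bounded functions are reproduced, however rough they are.
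3. Only values of $F$ in $\Delta$, on $O(n)$ lines, are used. The operator in [4] also needs values outside $\Delta$.

We prove the estimate on convex polygons, for every system of at least two directions that satisfies a condition at the vertices, and we show that this condition is necessary.

These gains have a cost. The constant in (1.2), which we do not optimize, replaces the constant $1$ of [4]. Also, our operator is an infinite series. We bound its truncation error, and we prove that no finite linear formula based on finitely many lines satisfies (1.2). As in [4], the coefficients depend on the input point, so the operator is not literally of the form (1.1).

The third direction is the main difficulty. For $a=1$, the nonzero function

$$\sin 2\pi nx+\sin2\pi ny-\sin2\pi n(x+y)$$

has zero modulus, yet it vanishes on all lines of the usual three-direction mesh of width $1/n$. Hence no blending scheme on that mesh satisfies (1.2). One has to recover sums of ridge functions stably from their values on other lines. Ismailov and Pinkus [12] and Akhmedov and Ismailov [1] studied the complementary question of when such sums can interpolate arbitrary data on lines. We know of no earlier estimate of the form (1.2), even for $r_1=r_2=r_3=1$.

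## 2 Preliminaries and known results

**Definition 1** ([14]). For $m>0$, the class $\mathcal A(m)$ consists of the nondecreasing functions $\xi:\mathbb R\to\mathbb R$ with $\xi(t)=0$ for $t\le-m$ and $\xi(t)=1$ for $t\ge m$. For such $\xi$ put $\Psi(t)=\xi(t+m)-\xi(t-m)$.

Monotonicity and telescoping give

$$\Psi\ge0,\qquad \Psi(t)=0\ \text{ for }|t|\ge2m,\qquad \sum_{j\in\mathbb Z}\Psi(t-2mj)=1. \tag{2.1}$$

Put $x_i=i(a-y)/n_1$ and $y_j=j(a-x)/n_2$. Away from the vertices $(a,0)$ and $(0,a)$, the operator of Bhat and Khan is

$$
\begin{aligned}
(\mathcal B_{n_1,n_2,\xi}F)(x,y)=\sum_{i=0}^{n_1}\sum_{j=0}^{n_2}&\big[F(x_i,y)+F(x,y_j)-F(x_i,y_j)\big]\\
&\times\Psi\Big(\frac{2mn_1}{a-y}(x-x_i)\Big)\Psi\Big(\frac{2mn_2}{a-x}(y-y_j)\Big).
\end{aligned}\tag{2.2}
$$

Their Theorems 7 and 8 state that, for Bögel continuous $F$,

$$\mathcal B_{n_1,n_2,\xi}F=F\ \text{ on }\partial\Delta,\qquad \|F-\mathcal B_{n_1,n_2,\xi}F\|\le\omega_{mixed}(F,a/n_1,a/n_2). \tag{2.3}$$

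Here $\omega_{mixed}(F,\delta_1,\delta_2)$ is the supremum of $|F(x+s,y+t)-F(x+s,y)-F(x,y+t)+F(x,y)|$ over $|s|\le\delta_1$ and $|t|\le\delta_2$. The node $(x_{n_1},y_{n_2})=(a-y,a-x)$ lies outside $\Delta$ when $x+y<a$, so we read (2.3) for functions given on $[0,a]^2$. In our own results, all moduli use only points of the polygon.

From now on:

- $D\subset\mathbb R^2$ is a compact convex polygon with nonempty interior;
- $V=(v_1,\dots,v_k)$, with $k\ge2$, is a system of nonzero, pairwise nonparallel vectors;
- $\mathbf r=(r_1,\dots,r_k)$ consists of positive integers, and $|\mathbf r|=r_1+\dots+r_k$.

We write $\|F\|_E=\sup_E|F|$, $\|F\|=\|F\|_D$ and $T_vF(p)=F(p+v)$. The letter $C$ denotes constants depending only on $D,V,\mathbf r$. The Lagrange basis for the nodes $0,1,\dots,N-1$ is denoted by $L_0^N,\dots,L_{N-1}^N$.

**Definition 2.** The mixed modulus of smoothness of $F:D\to\mathbb R$ is

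$$\omega(F,\delta)=\omega_{V,\mathbf r}(F,\delta)=\sup\Big|\prod_{i=1}^k(T_{t_iv_i}-I)^{r_i}F(p)\Big|.$$

The supremum is over $|t_i|\le\delta$ and over all $p$ for which every point $p+\sum_i j_it_iv_i$, $0\le j_i\le r_i$, lies in $D$. For $D=\Delta$ and $V=((1,0),(0,1),(1,-1))$ we write $\omega_{r_1,r_2,r_3}$.

The identity $T_{Nv}-I=(I+T_v+\dots+T_{(N-1)v})(T_v-I)$ and the convexity of $D$ give

$$\omega(F,N\delta)\le N^{|\mathbf r|}\omega(F,\delta),\qquad N\in\mathbb N. \tag{2.4}$$

We also have $\omega(F,\delta)\le2^{|\mathbf r|}\|F\|$. For $F\in C^{|\mathbf r|}(D)$, repeated integration gives

$$\omega(F,\delta)\le\delta^{|\mathbf r|}\,\|\partial_{v_1}^{r_1}\cdots\partial_{v_k}^{r_k}F\|. \tag{2.5}$$

**Whitney's theorem** ([17]; for bounded functions, [18]). *For each $r\ge1$ there is a constant $C_r$ with the following property. If $g$ is bounded on a compact interval, and all its $r$th differences with equally spaced nodes in that interval have absolute value at most $\eta$, then $g$ is uniformly within $C_r\eta$ of a polynomial of degree less than $r$.*

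We say that a finitely supported signed measure on $\mathbb R$ has *order $r$* if it annihilates all polynomials of degree less than $r$. Its total variation is denoted by $\|\mu\|$.

**Lemma 1.** *Let $F$ be bounded. For $1\le i\le k$, let $\mu_i$ have order $r_i$ and support of diameter at most $\delta$. Suppose that $p+\sum_it_iv_i\in D$ whenever $t_i\in\operatorname{supp}\mu_i$ for all $i$. Then*

$$\Big|\int F\Big(p+\sum_it_iv_i\Big)\,d\mu_1(t_1)\cdots d\mu_k(t_k)\Big|\le\omega(F,\delta)\prod_{i=1}^kC_{r_i}\|\mu_i\|.$$

*Proof.* Let $I_i$ be the convex hull of $\operatorname{supp}\mu_i$. By convexity, $p+\sum_iI_iv_i\subset D$. For bounded $g$, Whitney's theorem bounds $|\int g\,d\mu_1|$ by $C_{r_1}\|\mu_1\|$ times the supremum of the $r_1$th differences of $g$ in $I_1$. Apply this to the integral with respect to $\mu_2,\dots,\mu_k$, regarded as a function of $t_1$. This replaces $\mu_1$ by a difference with step at most $\delta$. Repeat with $\mu_2,\dots,\mu_k$. ∎

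**Definition 3.** A vector $v$ *exposes* a vertex $c$ of $D$ if the line $c+\mathbb Rv$ meets $D$ only at $c$. The system $V$ is *admissible* if every vertex is exposed by at most one $v_i$.

**Lemma 2.** *On a triangle, the three side directions form an admissible system. Up to order and scaling, it is the only admissible system with $k\ge3$.*

*Proof.* There are two supporting lines in each direction. Hence a side direction exposes exactly the opposite vertex, and any other direction exposes exactly two vertices. Since there are only three vertices, the assertion follows. ∎

In Section 3 we construct local operators. In Section 4 we join them by means of $\Psi$ and iterate. Section 5 contains the Boolean sum operator and the main theorem. Section 6 proves sharpness, and Section 7 compares the new operator with (2.2).

## 3 Construction of operators

Throughout Sections 3–5, $V$ is admissible. If $k\le3$, we rescale the $v_i$ and change coordinates linearly so that $v_1=(1,0)$, $v_2=(0,1)$ and, when present, $v_3=(1,-1)$. By (2.4), this affects only constants. Let $\mathbb K$ be the field generated by the coordinates of the $v_i$. Thus $\mathbb K=\mathbb Q$ when $k\le3$.

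We shall split a value of $F$ into three parts: values on prescribed lines, arbitrary values with small coefficients, and mixed differences. We first do this algebraically.

Put $\ell_i(w)=\det(v_i,w)$. Fix $\nu^*\in\mathbb Z^2$ such that no $\ell_i$ has a zero in the square $W=\nu^*+[-1,1]^2$. Let $\mathfrak M$ be the commutative ring of finite formal sums

$$\sum_jc_j[M_j],\qquad c_j\in C(W),\quad M_j:\mathbb R^2\to\mathbb R^2\text{ linear},$$

with multiplication $[M][M']=[M+M']$ and unit $1=[0]$. When we approximate $F$ at a point $o+hw$, the symbol $[M]$ will stand for $F(o+hMw)$. The required value therefore corresponds to $X=[\mathrm{id}]$.

For a linear form $t$ and a vector $u$, write $tu$ for the map $w\mapsto t(w)u$. We use the following subsets of $\mathfrak M$.

- $\mathfrak D_i$ is the subring of sums $\sum_jc_j[\ell_iu_j]$ with $u_j\in\mathbb K^2$. These represent values on lines through $o$.
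- An *$i$-remainder* is a sum $\sum_jc_j[t_jv_i]$, with linear forms $t_j$, such that the measure $\sum_jc_j(w)\delta_{t_j(w)}$ has order $r_i$ for every $w\in W$. The ideal generated by the $i$-remainders is $\mathfrak I_i$.
- $\mathfrak J=\mathfrak I_1\cdots\mathfrak I_k$ and $\mathfrak J_i=\prod_{l\ne i}\mathfrak I_l$.

The next proof is a Chinese remainder argument with two familiar ingredients. One is to isolate a ridge function by differencing along the other directions (see [13]). The other, in the spirit of [17], is to express a value near a node through widely spaced nodes.

**Lemma 3.** *For each $\varepsilon>0$ there is a decomposition $X=\mu_A+\mu_K+\mu_E$ in which*

$$\mu_A\in\mathfrak D_1+\dots+\mathfrak D_k,\qquad \mu_K=\sum_{s=1}^{N-1}\gamma_sX^{sq},\qquad \mu_E\in\mathfrak J.$$

*Here $N,q$ are positive integers, and the $\gamma_s$ are real numbers with $\sum_s|\gamma_s|\le\varepsilon$.*

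*Proof.* **Step 1.** For $l\ne i$ put

$$X_{il}=\Big[\frac{\ell_i}{\ell_i(v_l)}\,v_l\Big]\in\mathfrak D_i,\qquad Z_{il}=X_{il}-1,\qquad Z=X-1.$$

Expanding $w$ in the basis $v_i,v_l$ shows that $X=X_{il}X_{li}$. The element $Z_{il}^{r_l}$ is an $l$-remainder. Hence, with $r=\max_ir_i$,

$$Z_{il}^r\in\mathfrak I_l,\qquad Y_i:=\prod_{l\ne i}Z_{il}^r\in\mathfrak D_i\cap\mathfrak J_i.$$

The set $\mathfrak A_i=\mathfrak D_i+\mathfrak I_i$ is a subring, and

$$\mathfrak A_iY_i\subset\mathfrak D_i+\mathfrak J. \tag{3.1}$$

Write $X_{li}=[tv_i]$. Since $\ell_i$ has no zero in $W$, the quotient $t/\ell_i$ belongs to $C(W)$. By Lagrange's formula,

$$[tv_i]-\sum_{s=0}^{r_i-1}L_s^{r_i}(t/\ell_i)\,[s\ell_iv_i]$$

is an $i$-remainder. The subtracted sum lies in $\mathfrak D_i$. Thus $X_{li}\in\mathfrak A_i$, and consequently $X\in\mathfrak A_i$ for every $i$.

**Step 2.** Since $Z=X_{li}Z_{il}+Z_{li}$, the binomial theorem gives

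$$Z^{2r-1}=U_{il}Z_{il}^r+U'_{il}Z_{li}^r, \tag{3.2}$$

where $U_{il},U'_{il}$ are integer polynomials in $X_{il},X_{li}$. In particular, they belong to $\mathfrak A_i$.

Fix $i$ and multiply (3.2) over all $l\ne i$. Since $Z_{li}^r\in\mathfrak I_i$, we get

$$Z^{N_1}-U_iY_i\in\mathfrak I_i,\qquad N_1=(k-1)(2r-1),\quad U_i=\prod_{l\ne i}U_{il}\in\mathfrak A_i.$$

Moreover, $Y_l\in\mathfrak I_i$ for $l\ne i$. Therefore

$$\Phi:=Z^{N_1}-\sum_{l=1}^kU_lY_l\in\mathfrak I_1\cap\dots\cap\mathfrak I_k. \tag{3.3}$$

Next multiply (3.2) over all pairs $i<l$ and expand. In each term, every pair $\{i,l\}$ contributes a factor from $\mathfrak I_i$ or a factor from $\mathfrak I_l$. Two indices cannot both be left without a factor, because their own pair contributes one. So every term belongs to some $\mathfrak J_i$, and

$$Z^{N_2}\in\mathfrak J_1+\dots+\mathfrak J_k,\qquad N_2=\binom k2(2r-1).$$

Together with (3.3), this gives $Z^{N_2}\Phi\in\mathfrak J$.

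Put $N=N_1+N_2$. For any real polynomial $P$,

$$P(X)Z^N=P(X)Z^{N_2}\Phi+\sum_{i=1}^k\big(P(X)Z^{N_2}U_i\big)Y_i.$$

The factor in parentheses belongs to $\mathfrak A_i$. By (3.1),

$$P(X)Z^N\in\mathfrak D_1+\dots+\mathfrak D_k+\mathfrak J. \tag{3.4}$$

**Step 3.** For a positive integer $q$, put $\gamma_s=L_s^N(1/q)$. Every polynomial $f$ of degree less than $N$ satisfies $f(1)=\sum_{s=0}^{N-1}\gamma_sf(sq)$. Taking $f(t)=t(t-1)\cdots(t-j+1)$ for $0\le j<N$, we see that $z-\sum_s\gamma_sz^{sq}$ is divisible by $(z-1)^N$. Hence, for some real polynomial $P$,

$$X=\gamma_0+\sum_{s=1}^{N-1}\gamma_sX^{sq}+P(X)Z^N.$$

For $s\ge1$ we have $\gamma_s\to L_s^N(0)=0$ as $q\to\infty$. Choose $q$ so large that $\sum_{s\ge1}|\gamma_s|\le\varepsilon$. Since $\gamma_0\in\mathfrak D_1$, the lemma follows from (3.4). ∎

For $h>0$ and $\nu\in\mathbb Z^2$, put $Q_\nu=h\nu+[-h,h]^2$. The squares that meet $D$ are called *cells*. Set

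$$\beta=2^{|\mathbf r|}\Big(1+\max_i\ \max_{-1\le t\le r_i}\ \sum_s|L_s^{r_i}(t)|\Big).$$

We shall divide the cells into interior, edge and vertex cells. Given such a division, let $D_0$ be the set of points of $D$ that belong only to interior cells. Let $D_1$ be the set of points of $D$ that belong to no vertex cell.

**Lemma 4.** *There is $h_0\in(0,1]$, depending only on $D,V,\mathbf r$, such that the following holds for $0<h\le h_0$. There are a division of the cells into the three types and linear operators $A_\nu,K_\nu$, from bounded functions on $D$ to bounded functions on $Q_\nu\cap D$, with these properties.*

*(i) $|F-A_\nu F-K_\nu F|\le C\omega(F,h)$ and $|A_\nu F|\le C\|F\|$.*

*(ii) The operator $K_\nu$ satisfies*

$$|K_\nu F|\le\begin{cases}\|F\|/(8\beta^2)&\text{for an interior cell},\\ \beta\|F\|_{D_0}&\text{for an edge cell},\\ \beta\|F\|_{D_1}&\text{for a vertex cell}.\end{cases}$$

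*(iii) Each value of $A_\nu F$ or $K_\nu F$ is a finite linear combination of values of $F$. Both functions are continuous if $F$ is.*

*(iv) $A_\nu F$ depends only on the values of $F$ on at most $C$ segments in $D$, each of length at most $Ch$. If $\mathbb K=\mathbb Q$, the segments of all cells together lie on at most $C/h$ lines.*

*Proof.* We choose constants $\Lambda,\Lambda_1,\dots,\Lambda_5,h_0$ in this order. They depend only on $D,V,\mathbf r$. All discs are closed.

**Interior cells.** Apply Lemma 3 with $\varepsilon=1/(8\beta^2)$. Fix a representation of $\mu_A$ as a sum of terms $c[\ell_iu]$. Fix also a representation of $\mu_E$ as a finite sum of terms

$$c[M]\rho_1\cdots\rho_k,\qquad\rho_i\text{ an }i\text{-remainder}. \tag{3.5}$$

Write $p\in Q_\nu$ as $p=o_\nu+hw$, where $o_\nu=h(\nu-\nu^*)$ and $w\in W$. Evaluate formal sums by the additive rule

$$\sum_jc_j[M_j]\longmapsto\sum_jc_j(w)F(o_\nu+hM_jw).$$

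There is $\Lambda\ge2$ such that all points arising from $\mu_A$, $\mu_K$ and the expanded products (3.5), before any cancellation, lie in the disc of radius $\Lambda h$ about $h\nu$. Call the cell *interior* if this disc lies in $D$.

For an interior cell, let $A_\nu F(p)$ and $K_\nu F(p)$ be the evaluations of $\mu_A$ and $\mu_K$. The evaluation of $X$ is $F(p)$. The evaluation of (3.5) is $c(w)$ times an integral as in Lemma 1, with $\|\mu_i\|\le C$ and $\delta\le Ch$. Thus (i) follows from Lemma 1 and (2.4). Properties (ii) and (iii) are immediate. The operator $A_\nu$ samples $F$ on the segments

$$\{o_\nu+h\ell_i(w)u:w\in W\}, \tag{3.6}$$

where $u$ ranges over a fixed finite subset of $\mathbb K^2$.

**The formula near the boundary.** For each remaining cell we shall specify a step $H$, at most one *exceptional* index $j$, and signs $\sigma_i$ for the other indices. Put

$$\Theta=\prod_{i\ne j}(I-T_{\sigma_iHv_i})^{r_i}.$$

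Let $Sg(p)$ be the value at $p$ of the Lagrange interpolant of $g$ at $r_j$ nodes, specified below, on the line $p+\mathbb Rv_j$. If there is no exceptional index, the product runs over all $i$ and $S=0$. Define

$$A_\nu=S,\qquad K_\nu=(I-S)(I-\Theta),\qquad\text{so that}\qquad I-A_\nu-K_\nu=(I-S)\Theta. \tag{3.7}$$

The operator $I-\Theta$ is a combination of translations by the vectors

$$H\sum_{i\ne j}s_i\sigma_iv_i,\qquad 0\le s_i\le r_i,\quad\text{not all }s_i=0.$$

We call these vectors *shifts*. The absolute values of their coefficients sum to at most $2^{|\mathbf r|}$. Thus $K_\nu F(p)$ involves only *shifted points*, obtained by adding a shift to $p$ or to a node.

In both cases below, the line $p+\mathbb Rv_j$ has an affine parameter in which the nodes are $0,\dots,r_j-1$ and $p$ lies in $[-1,r_j]$. The only exception is when $p$ is a vertex, where $(I-S)g(p)$ will be zero. Consequently, the absolute values of the coefficients of $K_\nu$ sum to at most $\beta$, whatever the size of $H$.

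It now suffices to check two things for (i) and (ii). First, if all points used in (3.7) lie in $D$ and within $Ch$ of $p$, then Lemma 1 applied to $(I-S)\Theta$, together with (2.4), gives (i). Second, if the shifted points lie in $D_0$ for edge cells and in $D_1$ for vertex cells, then (ii) holds.

**Edge cells.** If a cell is not interior, the disc of radius $\Lambda h$ about $h\nu$ meets some edge $e$. Let $d$ be the signed distance from the line of $e$, nonnegative on $D$. The exceptional index is the index $j$ with $v_j$ parallel to $e$, if there is one.

Choose the signs so that $d$ increases along each $\sigma_iv_i$. Take $H=\Lambda_1h$, with $\Lambda_1$ so large that every shift increases $d$ by at least $(\Lambda+2)h$. The nodes are the intersections of $p+\mathbb Rv_j$ with the lines $x=h(\nu_1+s)$, $0\le s<r_j$. If $v_j$ is vertical, use the lines $y=h(\nu_2+s)$ instead. For $p\in Q_\nu\cap D$, all points used then satisfy $d\ge0$ and lie within $\Lambda_2h$ of $h\nu$, for some $\Lambda_2$.

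A disc of radius $\rho$ that meets two distinct edges has its centre within $C\rho$ of a vertex. For adjacent edges this follows from the fixed angle between them. For nonadjacent edges, $\rho$ is bounded below. We can therefore choose $\Lambda_3$ with the following property: if $h\nu$ is farther than $\Lambda_3h$ from every vertex, then the disc of radius $(\Lambda_2+\Lambda+2)h$ about $h\nu$ meets at most one edge.

Call a noninterior cell an *edge cell* if $h\nu$ is farther than $\Lambda_3h$ from every vertex. Inside the disc just described, $D$ then coincides with $\{d\ge0\}$. So all points used lie in $D$, and the disc of radius $(\Lambda+2)h$ about each shifted point lies in $D$. Every cell containing such a point is interior. Hence the shifted points lie in $D_0$.

**Vertex cells.** The remaining cells are the *vertex cells*. For each of them there is a vertex $c$ with $|h\nu-c|\le\Lambda_3h$. Let $\mathcal C$ be the closed cone generated by $D-c$. The exceptional index is the index $j$ for which $v_j$ exposes $c$, if there is one. Admissibility ensures that there is at most one. For all other $i$ we can choose $\sigma_i$ with $\sigma_iv_i\in\mathcal C$.

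The cone $\mathcal C$ has angle less than $\pi$, so $|u'|\le C|u+u'|$ for $u,u'\in\mathcal C$. Take $H=\Lambda_4h$, with $\Lambda_4$ so large that every shift moves every point of $c+\mathcal C$ to a distance greater than $(\Lambda_3+2)h$ from $c$.

Suppose that $v_j$ exposes $c$. For $p\in D\setminus\{c\}$, the line $p+\mathbb Rv_j$ cuts $c+\mathcal C$ in a nondegenerate segment of length at most $C|p-c|$. Parametrize this segment affinely by $[0,r_j]$ in the direction of $v_j$, and take the nodes with parameters $0,\dots,r_j-1$. These segments are homothetic with centre $c$, so the nodes lie on $r_j$ fixed rays from $c$. At the vertex put $Sg(c)=g(c)$.

With or without an exceptional index, all points used lie in $c+\mathcal C$ and within $\Lambda_5h$ of $c$, for some $\Lambda_5$. Choose $h_0\le1$ so small that, for each vertex $c$, the disc of radius $(\Lambda_5+\Lambda_3+2)h_0$ about $c$ meets only the two edges at $c$. Then all points used lie in $D$, and the shifted points are farther than $(\Lambda_3+2)h$ from every vertex. Hence they lie in $D_1$.

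**Continuity and the number of lines.** Property (iii) is clear for (3.7), except for continuity at a vertex $c$. As $p\to c$, the nodes tend to $c$, while the coefficients of $S$ stay bounded and sum to $1$. Thus $Sg(p)\to g(c)$ for continuous $g$.

The first assertion of (iv) follows from (3.6) and the choice of nodes. Suppose that $\mathbb K=\mathbb Q$. Apart from a bounded number of rays from vertices, every segment lies on a line through a point of $h\mathbb Z^2$, with a direction from a fixed finite set of nonzero integer vectors. For the direction $(u_1,u_2)$, these lines have the form $u_2x-u_1y\in h\mathbb Z$. At most $C/h$ of them meet $D$. ∎

## 4 Bivariate neural network operator

Let $\xi\in\mathcal A(m)$, $n\in\mathbb N$ and $h=h_0/n$. Let $\Gamma_n\subset D$ be the union of $\partial D$ and all segments in Lemma 4(iv). There are at most $Cn^2$ cells. Hence $\Gamma_n$ is a union of at most $Cn^2$ segments of total length at most $Cn$. If $k\le3$, it lies on at most $Cn$ lines.

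Put

$$\Psi_\nu(x,y)=\Psi\Big(\frac{2m}h(x-h\nu_1)\Big)\Psi\Big(\frac{2m}h(y-h\nu_2)\Big).$$

By (2.1), these functions are nonnegative and sum to $1$, and $\Psi_\nu$ vanishes outside the interior of $Q_\nu$. Define

$$AF=\sum_\nu\Psi_\nu A_\nu F,\qquad KF=\sum_\nu\Psi_\nu K_\nu F,\qquad E=I-A-K.$$

Lemma 4 shows that $AF$ depends only on $F|_{\Gamma_n}$, and that

$$\|AF\|\le C\|F\|,\qquad\|EF\|\le C\omega(F,1/n). \tag{4.1}$$

If $\xi$ is continuous, then $A$ and $K$ map $C(D)$ into itself.

**Lemma 5.** *For bounded $F$ and $j\ge0$, we have $\|K^jF\|\le4\beta^2\,2^{-j}\|F\|$.*

*Proof.* Consider the norm

$$\|F\|_*=\max\Big\{\|F\|_{D_0},\ \frac{\|F\|_{D_1}}{2\beta},\ \frac{\|F\|}{4\beta^2}\Big\}.$$

It satisfies $\|F\|_*\le\|F\|\le4\beta^2\|F\|_*$. Suppose that $\|F\|_*\le1$. By Lemma 4(ii), $|K_\nu F|$ is at most $1/2$ for interior cells, $\beta$ for edge cells and $2\beta^2$ for vertex cells.

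The value $KF(p)$ is a convex combination of the values $K_\nu F(p)$ over the cells containing $p$. Therefore

$$\|KF\|_{D_0}\le\tfrac12,\qquad\|KF\|_{D_1}\le\beta,\qquad\|KF\|\le2\beta^2.$$

Thus $\|KF\|_*\le1/2$, and the lemma follows by iteration. ∎

We now define

$$\mathcal R^{(J)}_{n,\xi}=\sum_{j=0}^{J-1}K^jA,\qquad\mathcal R_{n,\xi}=\sum_{j=0}^\infty K^jA. \tag{4.2}$$

The series converges in operator norm by Lemma 5. Starting from $\mathcal R^{(0)}_{n,\xi}=0$, its partial sums are obtained by repeating a single layer:

$$\mathcal R^{(J+1)}_{n,\xi}F=\sum_\nu\big(A_\nu F+K_\nu\mathcal R^{(J)}_{n,\xi}F\big)\Psi_\nu.$$

The target function enters only through $A_\nu F$. Hence all these operators depend only on $F|_{\Gamma_n}$.

**Theorem 1.** *Let $V$ be admissible and $\xi\in\mathcal A(m)$. For every bounded $F:D\to\mathbb R$,*

$$\|F-\mathcal R_{n,\xi}F\|\le C\omega(F,1/n),\qquad\|F-\mathcal R^{(J)}_{n,\xi}F\|\le C\omega(F,1/n)+4\beta^2\,2^{-J}\|F\|.$$

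*If $\xi$ and $F$ are continuous, so are $\mathcal R_{n,\xi}F$ and $\mathcal R^{(J)}_{n,\xi}F$.*

*Proof.* Substituting $A=I-K-E$ in (4.2) gives

$$F-\mathcal R^{(J)}_{n,\xi}F=K^JF+\sum_{j=0}^{J-1}K^jEF.$$

Lemma 5 and (4.1) give the second estimate, and letting $J\to\infty$ gives the first. For continuous $\xi$ and $F$, every term $K^jAF$ is continuous and the series converges uniformly. ∎

## 5 Generalized Boolean sum neural network operator

We impose the boundary values by a radial lifting. This is a standard device; compare [19, Section 4]. Fix an interior point $o$ of $D$ and put

$$(\mathcal L_\xi F)\big(o+t(z-o)\big)=\xi\big(m(2t-1)\big)F(z),\qquad z\in\partial D,\quad0\le t\le1.$$

Since $\xi(-m)=0$ and $\xi(m)=1$, this function is well defined and equals $F$ on $\partial D$. It satisfies $\|\mathcal L_\xi F\|\le\|F\|$, and it is continuous if $\xi$ and $F$ are.

The Generalized Boolean sum neural network operator of order $\mathbf r$ is

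$$\mathcal G_{n,\xi}=\mathcal L_\xi+\mathcal R_{n,\xi}-\mathcal L_\xi\mathcal R_{n,\xi}.$$

Define $\mathcal G^{(J)}_{n,\xi}$ in the same way from $\mathcal R^{(J)}_{n,\xi}$. Our main result is the following.

**Theorem 2.** *Let $D$ be a convex polygon, let $V$ be an admissible system of $k\ge2$ directions, and let $r_1,\dots,r_k\ge1$. There is a constant $C=C(D,V,\mathbf r)$ such that the following hold for all $\xi\in\mathcal A(m)$, all $n\ge1$ and all bounded $F:D\to\mathbb R$.*

*(i) $\mathcal G_{n,\xi}F=F$ on $\partial D$.*

*(ii) $\|F-\mathcal G_{n,\xi}F\|\le C\,\omega_{V,\mathbf r}(F,1/n)$.*

*(iii) $\mathcal G_{n,\xi}F$ depends linearly on $F|_{\Gamma_n}$ alone. The set $\Gamma_n\subset D$ is a union of at most $Cn^2$ segments of total length at most $Cn$. If $k\le3$, it lies on at most $Cn$ lines.*

*(iv) $\mathcal G_{n,\xi}F$ is continuous if $\xi$ and $F$ are.*

*Each value of $\mathcal G^{(J)}_{n,\xi}F$ is a finite linear combination of values of $F$. This truncated operator satisfies (i), (iii) and (iv), and it satisfies (ii) with the additional term $8\beta^2\,2^{-J}\|F\|$.*

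*Proof.* We have

$$F-\mathcal G_{n,\xi}F=(I-\mathcal L_\xi)(F-\mathcal R_{n,\xi}F).$$

The operator $I-\mathcal L_\xi$ has norm at most $2$, and every function in its range vanishes on $\partial D$. Hence (i), (ii) and (iv) follow from Theorem 1. Both $\mathcal L_\xi F$ and $\mathcal R_{n,\xi}F$ depend only on $F|_{\Gamma_n}$, which gives (iii). The same argument applies to the truncated operator, whose values are finite combinations by Lemma 4(iii). ∎

**Theorem 3.** *Let $r_1,r_2,r_3\ge1$ and $\xi\in\mathcal A(m)$. On the triangle $\Delta$ there are linear operators $\mathcal G_{n,\xi}$, $n\ge1$, that use only values in $\Delta$ on at most $Cn$ lines and satisfy, for every bounded $F$,*

$$\mathcal G_{n,\xi}F=F\ \text{ on }\partial\Delta,\qquad\|F-\mathcal G_{n,\xi}F\|\le C\,\omega_{r_1,r_2,r_3}(F,a/n).$$

*Here $C$ depends only on $\mathbf r$. The operators preserve continuity if $\xi$ is continuous. In particular, for $n=\max(n_1,n_2)$,*

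$$\|F-\mathcal G_{n,\xi}F\|\le2^{|\mathbf r|-2}C\,\omega_{mixed}(F,a/n_1,a/n_2), \tag{5.1}$$

*and for $F\in C^{|\mathbf r|}(\Delta)$,*

$$\|F-\mathcal G_{n,\xi}F\|\le C\Big(\frac an\Big)^{|\mathbf r|}\big\|\partial_x^{r_1}\partial_y^{r_2}(\partial_x-\partial_y)^{r_3}F\big\|. \tag{5.2}$$

*Proof.* By Lemma 2, Theorem 2 applies to the triangle with $a=1$ and its three side directions. Scaling gives the result for general $a$.

For (5.1), keep one horizontal and one vertical first difference in Definition 2, and expand the other $|\mathbf r|-2$ factors. Estimate (5.2) follows from (2.5). ∎

**Remark.** A Bögel continuous function need not be bounded, but Theorem 3 extends to every $F$ for which the right side of (5.1) is finite. Put $F_0(x,y)=F(x,0)+F(0,y)-F(0,0)$. Subdividing the rectangle $[0,x]\times[0,y]\subset\Delta$ shows that $F-F_0$ is bounded. Define

$$\mathcal G_{n,\xi}F=F_0+\mathcal G_{n,\xi}(F-F_0).$$

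The function $F_0$ depends only on boundary values and has zero modulus. Hence this definition agrees with the earlier one for bounded $F$, and it keeps the sampling set, the interpolation property and the estimates.

## 6 Sharpness of the results

For $\Gamma\subset D$, a *method based on $\Gamma$* is any map $\mathcal T$, linear or not, from $C(D)$ to functions on $D$, such that $\mathcal TF$ depends only on $F|_\Gamma$.

We first show that admissibility is necessary. The obstruction is a small divisor phenomenon, related to the one in the Dirichlet problem for the vibrating string [6].

**Theorem 4.** *Suppose that $V$ is not admissible and that $\Gamma$ lies on finitely many lines. Then there are no $M,\delta>0$ and no method $\mathcal T$ based on $\Gamma$ such that*

$$\|F-\mathcal TF\|\le M\,\omega_{V,\mathbf r}(F,\delta)\qquad\text{for all }F\in C(D).$$

*Proof.* We may take $\Gamma$ to be the intersection of $D$ with the lines. Let $v_1$ and $v_2$ expose the same vertex, which we place at the origin. Use the coordinates $x=\pm\ell_2$ and $y=\pm\ell_1$, with signs chosen so that $x,y>0$ on $D\setminus\{0\}$. Apart from its apex, the cone generated by $D$ is

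$$\{x,y>0:\ b_1\le\log(y/x)\le b_2\}$$

for some finite $b_1<b_2$. Put $b=\max(|b_1|,|b_2|)$. Choose $s_0$ so that, in the region $0<x\le e^{s_0}$, the polygon coincides with this cone and $\Gamma$ lies on finitely many rays $\log(y/x)=\theta_j$, with $\theta_j\in[b_1,b_2]$.

Let $0<\eta<1/3$. By Dirichlet's simultaneous approximation theorem, there is $\tau>2\pi/(b_2-b_1)$ such that every $\tau\theta_j$ is within $\eta$ of $2\pi\mathbb Z$. Choose $\theta\in[b_1,b_2]$ with $\tau\theta\in\pi+2\pi\mathbb Z$.

Take $\chi:\mathbb R\to[0,1]$ with compact support in $(-\infty,s_0-b)$, with Lipschitz constant at most $\eta/b$, and with $\chi(s_1)=1$ for some $s_1\in(2\pi/\tau)\mathbb Z$. Define

$$g(t)=\chi(\log t)\cos(\tau\log t),\quad g(0)=0,\qquad G(x,y)=g(x)-g(y).$$

Then $G$ is continuous. Also $\omega(G,\delta)=0$, because $x$ is constant along $v_2$ and $y$ is constant along $v_1$.

The function $G$ vanishes at the origin and at all points of $D$ with $x>e^{s_0}$. On the $j$th ray, with $s=\log x$,

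$$|G|\le|\chi(s)-\chi(s+\theta_j)|+|\cos\tau s-\cos(\tau s+\tau\theta_j)|\le2\eta.$$

Thus $|G|\le2\eta$ on $\Gamma$. At the point $(e^{s_1},e^{s_1+\theta})\in D$, however,

$$G=1+\chi(s_1+\theta)\ge2-\eta.$$

By Tietze's theorem there is $G^*\in C(D)$ with $G^*=G$ on $\Gamma$ and $\|G^*\|\le2\eta$. The function $F=G-G^*$ vanishes on $\Gamma$ and satisfies

$$\|F\|\ge1,\qquad\omega(F,\delta)\le2^{|\mathbf r|+1}\eta.$$

The assumed estimate forces $\mathcal T0=0$, and hence $\mathcal TF=0$. It then gives $1\le2^{|\mathbf r|+1}M\eta$, which is false for small $\eta$. ∎

Theorems 2 and 4 characterize the systems of directions for which the estimate is attainable from finitely many lines. By Lemma 2, no fourth direction can be added in Theorem 3, and none of its three directions can be changed.

Next, the usual bump function argument shows that the amount of data has the right order. For $0<\alpha\le|\mathbf r|$, let

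$$\mathcal H^\alpha=\{F\in C(D):\ \omega(F,\delta)\le\delta^\alpha\text{ for all }\delta>0\}.$$

**Theorem 5.** *Let $N\ge1$ and $0<\alpha\le|\mathbf r|$. Suppose that $\Gamma$ lies on at most $N$ lines, or is a union of at most $N^2$ segments of total length at most $N$. Then every method $\mathcal T$ based on $\Gamma$ satisfies*

$$\sup_{F\in\mathcal H^\alpha}\|F-\mathcal TF\|\ge cN^{-\alpha},$$

*where $c=c(D,V,\mathbf r,\alpha)>0$. Thus, for admissible $V$, the rate $n^{-\alpha}$ given by Theorem 2 is optimal.*

*Proof.* The $\rho$-neighbourhood of a segment of length $l$ has area $2\rho l+\pi\rho^2$. So the $\rho$-neighbourhood of $\Gamma\cup\partial D$ has area at most $C(N\rho+N^2\rho^2)$. For $\rho=c_1/N$ with $c_1$ small, this is less than the area of $D$. Hence $D\setminus\Gamma$ contains an open disc of radius $\rho$, with centre $p_0$ say.

Fix a smooth function $\varphi$ supported in the open unit disc, with $\varphi(0)=1$. Put $F(p)=c_2\rho^\alpha\varphi((p-p_0)/\rho)$. By (2.5) and the trivial bound,

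$$\omega(F,\delta)\le Cc_2\rho^\alpha\min\{1,(\delta/\rho)^{|\mathbf r|}\}\le\delta^\alpha$$

when $c_2$ is small. Both $F$ and $-F$ belong to $\mathcal H^\alpha$ and vanish on $\Gamma$. For one of them, the error at $p_0$ is at least $c_2\rho^\alpha$. ∎

Finally, we show that the series (4.2) cannot be replaced by a finite formula in Theorem 3. The functions in the next theorem have $\omega_{r_1,r_2,r_3}=0$, so any operator satisfying (1.2) must reproduce them.

**Theorem 6.** *Let $\Gamma\subset\Delta$ lie on finitely many lines. For almost every $p\in\Delta$, there are no finite families of points $z_j\in\Gamma$ and numbers $c_j$ such that $F(p)=\sum_jc_jF(z_j)$ for all functions*

$$F(x,y)=g(x)+g(y)-g(x+y),\qquad g\text{ a polynomial}.$$

*Proof.* Parametrize each line as $u\mapsto(\lambda_1u+\kappa_1,\lambda_2u+\kappa_2)$. Let $\mathbb F$ be the countable field generated by all these coefficients. For almost every $p=(x_0,y_0)$, the numbers $1,x_0,y_0$ are linearly independent over $\mathbb F$.

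For such $p$, define $g(sx_0+t)=s$ for $s,t\in\mathbb F$, and $g=0$ outside $\mathbb Fx_0+\mathbb F$. Then

$$g(\lambda u+\kappa)=\lambda g(u)\qquad\text{for all }u\in\mathbb R,\ \lambda,\kappa\in\mathbb F.$$

Hence $g(x)+g(y)-g(x+y)$ vanishes on $\Gamma$, while its value at $p$ is $1$.

A finite formula involves only finitely many arguments of $g$. A polynomial that agrees with $g$ at these arguments therefore violates the formula. ∎

## 7 Examples and Error Analysis

We compare the actual errors of $\mathcal B_{n,n,\xi}$ and $\mathcal G_{n,\xi}$ on $\Delta$, for arbitrary $\xi\in\mathcal A(m)$.

First we find a point that is far from its own nodes in (2.2). On the segment $x+y=a/2$, $0\le x\le a/2$, the ratio $x/(a-y)$ takes values in $[0,1/2]$ and has derivative at least $1/(2a)$ with respect to $x$. So the set of $x$ for which this ratio is within $1/(20n)$ of $\mathbb Z/n$ has measure at most $a/5$. The same holds for $y/(a-x)$. Since $2a/5<a/2$, the segment contains a point $(x^*,y^*)$ whose nodes satisfy

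$$|x_i-x^*|\ge\frac a{40n},\qquad|y_j-y^*|\ge\frac a{40n}\qquad\text{for all }i,j. \tag{7.1}$$

The weights in (2.2) are nonnegative and sum to $1$.

**Example 1.** Let $0<\gamma<1$ and $F(x,y)=|x+y-a/2|^\gamma$. Put $s=x_i-x^*$ and $t=y_j-y^*$. At $(x^*,y^*)$ the function vanishes, while by concavity the bracket in (2.2) satisfies

$$|s|^\gamma+|t|^\gamma-|s+t|^\gamma\ge(2-2^\gamma)\min(|s|,|t|)^\gamma.$$

Therefore

$$\|F-\mathcal B_{n,n,\xi}F\|\ge(2-2^\gamma)\Big(\frac a{40n}\Big)^\gamma,\qquad\text{whereas}\qquad\mathcal G_{n,\xi}F=F.$$

If a function in $C^\infty(\mathbb R^2)$ is added to $F$, the first error changes by $O(n^{-2})$, by (2.3). It thus remains bounded below by a positive multiple of $n^{-\gamma}$ for large $n$. The error of $\mathcal G_{n,\xi}$ is then $O(n^{-|\mathbf r|})$.

**Example 2.** For $F(x,y)=(x-x^*)^2(y-y^*)^2$, formulas (2.2) and (7.1) give

$$\|F-\mathcal B_{n,n,\xi}F\|\ge\Big(\frac a{40n}\Big)^4.$$

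This $F$ is a combination of the nine monomials $x^iy^j$, $0\le i,j\le2$, with coefficients bounded independently of $n$. Hence, whatever the activation function, the error of $\mathcal B_{n,n,\xi}$ fails to be $o(n^{-4})$ for at least one of these monomials. By (5.2), $\mathcal G_{n,\xi}$ reproduces every polynomial of degree less than $|\mathbf r|$ and has error $O(n^{-|\mathbf r|})$ for every function in $C^{|\mathbf r|}(\Delta)$. The order $|\mathbf r|$ may be chosen as large as desired.
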